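\documentclass[10pt]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newcommand{\real}{\mathbb{R}}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\smat}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}_\delta}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\KLP}{\mathcal{K}_{\textup{LP}}}
\newcommand{\KSDP}{\mathcal{K}_{\textup{SDP}}}
\newcommand{\Ex}{\mathbb{E}}

\DeclareMathOperator{\ve}{vec}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\sign}{sign}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
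\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}

\allowdisplaybreaks

\title{Robust invariance from noisy data\\ without vertex enumeration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Bisoffi, De Persis and Tesi characterized by a linear program the feedback gains that make a bounded polyhedron robustly invariant for all linear systems consistent with noisy input-state data. Their program has one block of variables per vertex. We give a linear program that accepts halfspaces as well as vertices, has size polynomial in the given description, and does not need boundedness. With vertices and rays, it is exact. With halfspaces, it returns only valid gains, and it admits every gain that stays valid when the noise set assumed for the data is enlarged by a factor of order $\sqrt{n}$, up to logarithms, where $n$ is the state dimension. We prove, without complexity assumptions, that this factor is optimal in the worst case, up to logarithms, among all polynomial-size linear descriptions of a set of gains. For bounded symmetric polyhedra and gains with a fixed contraction margin, a semidefinite program of polynomial size needs only a logarithmic factor.
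\end{abstract}

\section{Introduction}
\label{sec:intro}

State constraints usually come as a list of linear inequalities. When a linear model of the plant is available, that list is all one needs to find a gain that keeps the state within the constraints under disturbances: Farkas lemma turns the design into a small linear program \cite{blanchini}.

Bisoffi, De Persis and Tesi \cite{bdt} showed that the model can be replaced by one noisy experiment. Their main theorem \cite[Thm.~1]{bdt} gives a linear program that is feasible exactly when some gain renders a bounded polyhedron $\cS$ robustly invariant for every system that could have produced the data. Unlike its model-based counterpart, this program has a matrix of multipliers for each vertex of $\cS$. Upper and lower bounds on $n$ states already produce $2^n$ such matrices. The alternative in \cite[Thm.~2]{bdt} needs the vertices of the set of consistent systems, which lives in an even larger space.

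We ask here what must be given up to avoid vertices altogether. We measure the loss in terms of the noise on the data. A program loses a factor $\kappa$ if all its gains are valid, and if it admits each gain that would still be valid had the data been declared $\kappa$ times noisier.

\textbf{Contribution.}
Let $T$ be the number of samples and $n_s$ the number of inequalities of $\cS$.
Theorem~\ref{thm:lp} gives one linear program for a general description of $\cS$. For a description by vertices it recovers \cite[Thm.~1]{bdt}, and with rays it extends that result to unbounded sets. For a description by halfspaces it has polynomial size and loses a factor $O(\sqrt{n \log n_s \log T})$, with $n_s+2n$ in place of $n_s$ if $\cS$ contains a line. This needs no symmetry, boundedness, excitation or contraction margin.
Theorem~\ref{thm:lower} exhibits instances on which every set of gains described by $N$ linear inequalities, with any auxiliary variables, loses a factor $\Omega(\sqrt{n}/\log^{3/2} N)$. Hence, exact linear programs of polynomial size for the set of gains do not exist in general, and the exponent $1/2$ in Theorem~\ref{thm:lp} is the best possible.
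Theorem~\ref{thm:sdp} shows that a semidefinite program passes this barrier. For bounded symmetric $\cS$ and gains with contraction margin $\varepsilon$, it loses a factor $1+O(\sqrt{\log n_s \log T/\varepsilon})$. For boxes and zonotopes the term $\log n_s$ disappears.

\textbf{Related work.}
Farkas lemma was applied to polytopes of data-consistent systems in \cite{dai} for stabilization and in \cite{bdt} for invariance. Later works design the invariant set together with the controller through sufficient matrix inequalities \cite{mulagaleti,mejari}, or treat nonlinear dynamics and measurement noise using the vertices of the consistency polytope \cite{kiani,wang}. We know of no earlier polynomial-size program for the problem of \cite{bdt} with a proved bound on its conservatism. For known models, the related problem of verifying control invariance of a polytope given by halfspaces is coNP-complete \cite{villanueva}.

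The certificates we use are classical. Multiplying constraints in pairs is the reformulation-linearization technique \cite{sherali}, which is closely related to affine decision rules \cite{zhen} and to linear encodings of polytope containment \cite{sadraddini}; see \cite{kellner} for sums of squares in this context. Approximation ratios are known for bilinear programs over packing polytopes \cite{elhousni} and for zonotope containment \cite{kulmburg}, where the linear relaxation has a square-root ratio. Closest to Theorem~\ref{thm:sdp} is \cite[Thm.~3.1]{juditsky}, which bounds a bilinear form over two symmetric polytopes within the same product of logarithms, building on \cite{nrt,nesterov}. These ratios multiply the whole quantity being bounded. Applied directly to invariance, they would require the nominal closed loop to contract by the same large ratio. In Theorem~\ref{thm:lp} the loss falls on the uncertainty alone, and neither $\cS$ nor the consistency set needs to be symmetric.

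Measuring conservatism by an enlargement of the uncertainty comes from robust optimization \cite{bental}. Our randomized rounding follows \cite{nrt,nesterov}. Our lower bound starts from the factorization argument of \cite{yannakakis,braun}, and then uses low-degree Fourier estimates \cite{odonnell} in the spirit of \cite{klartag,fawzi}.

\textbf{Structure.}
Section~\ref{sec:prel} collects three known facts. Section~\ref{sec:main} states the problem and the results, and Section~\ref{sec:proofs} proves them. Section~\ref{sec:example} compares the programs on an example solved in closed form.

\section{Notation and preliminaries}
\label{sec:prel}

We write $\nat_k:=\{1,\dots,k\}$, and $(x,y)$ for the column obtained by stacking $x$ and $y$. The all-ones vector is $\one$ and the $j$-th unit vector is $e_j$. The relation $\ge$ is entrywise and $\succeq$ is the semidefinite order. For a matrix $H$, $H_j$ is its $j$-th row, $\im H$ its range, $H^\dagger$ its pseudoinverse and $\ve(H)$ the stack of its columns. The Kronecker product is $\otimes$. Euclidean and Frobenius norms are both written $|\cdot|$, with inner product $\langle\cdot,\cdot\rangle$. For sets, $\mathcal{A}\pm\mathcal{B}:=\{a\pm b\colon a\in\mathcal{A},\,b\in\mathcal{B}\}$, and $\mathcal{A}$ is \emph{symmetric} if $\mathcal{A}=-\mathcal{A}$. The \emph{slacks} of a system $Hy\le h$ are the affine functions $h_j-H_jy$.

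The first fact is the affine form of Farkas lemma.

\begin{fact}\emph{\cite[Cor.~7.1h]{schrijver}}
\label{fact:farkas}
An affine function is nonnegative on a nonempty polyhedron $\{y\colon Hy\le h\}$ if and only if it is a nonnegative combination of the constant $1$ and the slacks.
\end{fact}

The second is a form of John's theorem, and the third is a standard Gaussian estimate. The appendix recalls their short proofs.

\begin{fact}\emph{\cite{kiefer}}
\label{fact:john}
Let $\cQ\subset\real^n$ be nonempty and compact. There are finitely many $v_k\in\cQ$ and weights $\lambda_k\ge0$ with sum $1$ such that $\Gamma:=\sum_k\lambda_kv_kv_k^\top$ satisfies $v\in\im\Gamma$ and $v^\top\Gamma^\dagger v\le n$ for all $v\in\cQ$.
\end{fact}

\begin{fact}
\label{fact:gauss}
If $g_1,\dots,g_k$ are centered Gaussian variables with variances at most $1$, then $\Ex\max_jg_j^2\le2+2\ln k$.
\end{fact}

\section{Vertex-free guarantees for robust invariance from noisy data}
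\label{sec:main}

We work in the setting of \cite{bdt}. The plant is
\begin{equation}
\label{sys}
x^+=Ax+Bu+d,\qquad x,d\in\real^n,\quad u\in\real^m,
\end{equation}
with $A$ and $B$ unknown. The state and disturbance sets are
\begin{equation*}
\cS:=\{x\colon \mathrm{S}x\le\one\},\qquad \cD:=\{d\colon \mathrm{D}d\le\delta\one\},
\end{equation*}
where $\mathrm{S}\in\real^{n_s\times n}$, $\mathrm{D}\in\real^{n_d\times n}$ and $\delta\ge0$. The rows $s_i^\top$ of $\mathrm{S}$ are nonzero without loss of generality. Note that $\cS$ is a neighborhood of the origin.

\subsection{The problem formulation and the vertex-based solution}

An experiment on \eqref{sys} with unknown disturbances in $\cD$ yields $x(0),\dots,x(T)$ and $u(0),\dots,u(T-1)$, where $T\ge1$. The index $t$ always ranges over $0,\dots,T-1$. Let $w(t):=(x(t),u(t))$ and $W:=\bmat{w(0)&\cdots&w(T-1)}$. The systems consistent with the data form the polyhedron
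\begin{equation*}
\cV_T:=\{V\colon x(t+1)-Vw(t)\in\cD\text{ for all }t\}
\end{equation*}
in $\real^{n\times(n+m)}$, which contains $\bmat{A&B}$. For a set $\cV$ of such matrices and $\varepsilon\ge0$, define
\begin{equation}
\label{gains}
\begin{split}
\cK_\varepsilon(\cV):=\big\{&K\in\real^{m\times n}\colon V\smat{I\\K}x+d\in\cS\\
&\text{for all }x\in(1+\varepsilon)\cS,\ d\in\cD,\ V\in\cV\big\}
\end{split}
\end{equation}
and $\cK(\cV):=\cK_0(\cV)$. Thus, $K\in\cK(\cV_T)$ means that $u=Kx$ renders $\cS$ robustly invariant for all consistent systems. We call such gains \emph{valid}. A positive $\varepsilon$ asks in addition for a contraction margin.

With $z:=(d,\ve(V))$, the conditions $d\in\cD$ and $V\in\cV_T$ read $z\in\cZ:=\{z\colon Fz\le f\}$, where
\begin{equation}
\label{F}
F:=\bmat{\mathrm{D}&0\\0&-(W^\top\otimes\mathrm{D})},\qquad
f:=\smat{\delta\one\\ \delta\one-\mathrm{D}x(1)\\ \vdots\\ \delta\one-\mathrm{D}x(T)}.
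\end{equation}
This system consists of $T+1$ consecutive \emph{blocks} of $n_d$ rows.

For a bounded $\cS$, it is proved in \cite[Thm.~1 and Lemma~3]{bdt} that $K$ is valid if and only if, for each vertex $x^j$ of $\cS$, some matrix $E^j\ge0$ satisfies
\begin{equation}
\label{bdt}
\bmat{\mathrm{S}&\ \big(\smat{I\\K}x^j\big)^\top\otimes\mathrm{S}}=E^jF,\qquad E^jf\le\one.
\end{equation}

To compare smaller programs with \eqref{bdt}, define for $\eta\ge0$
\begin{equation*}
\begin{split}
\cV_T^\eta:=\{V\colon\ &x(t+1)-Vw(t)\in\cD+\eta(\cD-\cD)\\
&\text{for all }t\}.
\end{split}
\end{equation*}
If $\cD$ is symmetric, $\cV_T^\eta$ is the consistency set of the same data under the noise bound $(1+2\eta)\delta$, and $1+2\eta$ is the factor $\kappa$ of Section~\ref{sec:intro}. The disturbance acting in closed loop in \eqref{gains} is not enlarged.

\begin{problem}
\label{probl}
Find a convex program, of size polynomial in $n$, $m$, $n_s$, $n_d$ and $T$, whose set $\cK'$ of feasible gains satisfies
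\begin{equation*}
\cK(\cV_T^\eta)\subseteq\cK'\subseteq\cK(\cV_T)
\end{equation*}
with $\eta$ as small as possible.
\end{problem}

\subsection{The vertex-free solution}

The next definition lets us treat halfspaces and vertices at once.

\begin{definition}
\label{def:descr}
A \emph{description} of $\cS$ is a triple $G\in\real^{n\times q}$, $H\in\real^{n_h\times q}$, $h\in\real^{n_h}$ such that $h\ge0$, $H$ has full column rank, and
\begin{equation*}
\cS=G\cY,\qquad\cY:=\{y\in\real^q\colon Hy\le h\}.
\end{equation*}
\end{definition}

Three cases are of interest.
\begin{itemize}[leftmargin=12pt]
\item \emph{Halfspace description.} If $\cS$ contains no line, take $G=I$ and $\cY=\cS$, so that $n_h=n_s$. Otherwise, take $G=\bmat{I&-I}$ and $\cY=\{y\ge0\colon\mathrm{S}Gy\le\one\}$, so that $n_h=n_s+2n$.
\item \emph{Vertex description.} Here $\cY=\{y\ge0\colon y_1+\dots+y_J\le1\}$ for some $J\le q$. The first $J$ columns of $G$ are points of $\cS$ and the others are rays. Such a description always exists since $0\in\cS$. For a bounded $\cS$, the vertices suffice.
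\item \emph{Box description.} Here $H=\smat{I\\-I}$ and $h=\one$, so that $\cY=[-1,1]^q$. This covers boxes and zonotopes centered at the origin.
\end{itemize}

The $i$-th constraint on the successor of $x=Gy$ is $\varphi_i(y,z)\ge0$, where
\begin{equation}
\label{phi}
\varphi_i(y,z):=1-s_i^\top d-s_i^\top V\smat{I\\K}Gy.
\end{equation}
We have $\varphi_i(y,z)=(1,y)^\top\Phi_i(K)(1,z)$ for the matrix
\begin{equation*}
\Phi_i(K):=\bmat{1&-s_i^\top&0\\0&0&-\big(\smat{I\\K}G\big)^\top\otimes s_i^\top},
\end{equation*}
which is affine in $K$. Consider the linear program, in the variables $K$ and $\Lambda_i$ with $i\in\nat_{n_s}$,
\begin{equation}
\label{lp}
\Lambda_i\ge0,\qquad
\Phi_i(K)=\bmat{1&0\\h&-H}^\top\Lambda_i\bmat{1&0\\f&-F}.
\end{equation}
It has $n_s(1+n_h)(1+n_d+n_dT)$ scalar multipliers. Let $\KLP$ be the set of its feasible gains. Finally, put
\begin{equation*}
\ell_T:=2+2\ln T,\qquad\ell_\cY:=2+2\ln n_h,
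\end{equation*}
except that $\ell_\cY:=\pi/2$ for a box description. The main result follows, and is proved in Section~\ref{sec:proof lp}.

\begin{theorem}
\label{thm:lp}
For every description of $\cS$, bounded or not, the following statements hold.
\begin{enumerate}[leftmargin=14pt]
\item\label{it:sound} $\KLP\subseteq\cK(\cV_T)$.
\item\label{it:exact} For a vertex description, $\KLP=\cK(\cV_T)$.
\item\label{it:n} $\cK\big(\cV_T+n(\cV_T-\cV_T)\big)\subseteq\KLP$.
\item\label{it:sqrt} $\cK(\cV_T^\eta)\subseteq\KLP$ for $\eta=\min\big\{n,\sqrt{n\,\ell_\cY\,\ell_T}\big\}$.
\end{enumerate}
\end{theorem}

By item~\ref{it:exact}, \eqref{lp} has the same feasible gains as \eqref{bdt} when it is given the vertices of a bounded $\cS$, and it remains exact without boundedness. With the halfspace description, items~\ref{it:sound} and~\ref{it:sqrt} address Problem~\ref{probl}. In particular, for bounded $\cS$ and symmetric $\cD$, every gain that solves \eqref{bdt} with the bound $(1+2\eta)\delta$ solves the polynomial-size program \eqref{lp} with the bound $\delta$.

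\begin{remark}[Large data sets]
By item~\ref{it:n}, the loss vanishes as $\cV_T$ shrinks, even when $\delta$ stays fixed. Suppose that $K$ achieves robust invariance for all matrices within distance $r$ of $\bmat{A&B}$, in any norm. Then $K\in\KLP$ as soon as the diameter of $\cV_T$ is at most $r/(n+1)$. Convergence rates for this diameter, such as those in \cite{li}, thus carry over to \eqref{lp}. If $\cV_T$ is a single point, \eqref{lp} is exact for every description.
\end{remark}

\begin{remark}[Input constraints]
\label{rem:input}
Theorem~\ref{thm:lp} compares sets of gains, so it is preserved under any additional constraint on $K$. For instance, $\mathrm{U}Kx\le\one$ holds on $\cS$ if and only if $\mathrm{U}KG=EH$ and $Eh\le\one$ for some $E\ge0$, by Fact~\ref{fact:farkas}. Sparsity patterns and costs on $K$ can be added as well.
\end{remark}

\subsection{Limits of linear program formulations}

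One may hope that a better linear program has a smaller loss. We say that a set of gains has a \emph{linear formulation of size $N$} if it is the projection onto $K$ of a polyhedron defined by $N$ inequalities and any number of equalities and auxiliary variables. The coefficients may depend on the data in an arbitrary way. Both \eqref{bdt} and \eqref{lp} are of this form, which is what makes Remark~\ref{rem:input} possible. The next theorem is proved in Section~\ref{sec:proof lower}.

\begin{theorem}
\label{thm:lower}
Let $n\ge2$, $m=2n$, $\cS=[-1,1]^n$ and $\cD=[-\frac12,\frac12]^n$. There are a controllable system \eqref{sys} and an experiment with $T=3n$ and $W$ of full row rank for which the following holds. If $\eta\ge0$ and a set $\cK'$ with a linear formulation of size $N$ satisfies
\begin{equation}
\label{sandwich}
\cK_1(\cV_T^\eta)\subseteq\cK'\subseteq\cK(\cV_T),
\end{equation}
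then
\begin{equation}
\label{lower}
1+2\eta\ge\frac{\sqrt n}{23\,\big(\ln(4N+4)\big)^{3/2}}.
\end{equation}
\end{theorem}

Since $\cK_1(\cV_T^\eta)\subseteq\cK(\cV_T^\eta)$, condition \eqref{sandwich} asks less than Problem~\ref{probl}. On these instances, Theorem~\ref{thm:lp} attains $\eta=O(\sqrt{n\log n})$ with $N=O(n^4)$, which is within a factor $O(\log^2n)$ of the best formulation of any polynomial size. Moreover, exactness or any constant $\eta$ requires $N\ge\exp(\Omega(n^{1/3}))$. Theorem~\ref{thm:lower} concerns descriptions of sets of gains, and says nothing about procedures that return a single gain.

\subsection{An alternative semidefinite program formulation}

Let $\Psi_i(K)$ be the symmetric matrix, affine in $K$, such that $\varphi_i(y,z)=(1,y,z)^\top\Psi_i(K)(1,y,z)$, and let
\begin{equation*}
P:=\bmat{1&0&0\\h&-H&0\\f&0&-F}.
\end{equation*}
Consider the semidefinite program, in the variables $K$ and $\Lambda_i$ with $i\in\nat_{n_s}$,
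\begin{equation}
\label{sdp}
\Lambda_i=\Lambda_i^\top\ge0,\qquad\Psi_i(K)\succeq P^\top\Lambda_iP,
\end{equation}
where the entries of $\Lambda_i$ that pair rows from two different blocks of \eqref{F} are fixed at zero. The number of variables is then linear in $T$, and the matrix inequalities have order $1+q+n+n(n+m)$. Let $\KSDP$ be the set of feasible gains of \eqref{sdp}. The next theorem is proved in Section~\ref{sec:proof sdp}.

\begin{theorem}
\label{thm:sdp}
For every description, $\KLP\subseteq\KSDP\subseteq\cK(\cV_T)$. If, moreover, $\cY$ is bounded and $-\cY\subseteq a\cY$ for some $a\ge1$, then $\cK_\varepsilon(\cV_T^\eta)\subseteq\KSDP$ for all $\varepsilon>0$ and
\begin{equation}
\label{eta0}
\eta>\eta_0:=\frac14\sqrt{\frac{(1+a)\,\ell_\cY\,\ell_T}{\varepsilon}}.
\end{equation}
\end{theorem}

For a bounded symmetric $\cS$ in its halfspace description, $a=1$. For a box description,
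\begin{equation*}
1+2\eta_0=1+\sqrt{\frac{\pi(1+\ln T)}{2\varepsilon}},
\end{equation*}
which depends on neither $n$ nor $m$. On the instances of Theorem~\ref{thm:lower}, \eqref{sdp} therefore achieves \eqref{sandwich} with $\eta=O(\sqrt{\log n})$. A linear formulation with the same guarantee needs $\exp(\Omega((n/\log n)^{1/3}))$ inequalities.

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:lp}}
\label{sec:proof lp}

For a fixed $K$, the conditions in \eqref{lp} decouple over $i$. We fix $K$ and $i$, and write $s:=s_i$, $\varphi:=\varphi_i$ and $M:=\smat{I\\K}$.

Let $\cC$ be the cone of finite sums of products $\alpha(y)\beta(z)$, where $\alpha$ is affine and nonnegative on $\cY$, and $\beta$ is affine and nonnegative on $\cZ$. Both polyhedra are nonempty. By Fact~\ref{fact:farkas}, $\cC$ is generated by the finitely many products in which each factor is $1$ or a slack. Hence $\cC$ is closed, and the $i$-th condition in \eqref{lp} is solvable if and only if $\varphi\in\cC$.

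\emph{Item~\ref{it:sound}.} Each element of $\cC$ is nonnegative on $\cY\times\cZ$, and $G\cY=\cS$.

\emph{Item~\ref{it:exact}.} Let $K\in\cK(\cV_T)$, so that $\varphi\ge0$ on $\cY\times\cZ$. Since $\varphi$ is affine in $y$,
\begin{equation*}
\begin{split}
\varphi(y,z)={}&\Big(1-\sum_{j\le J}y_j\Big)\varphi(0,z)+\sum_{j\le J}y_j\varphi(e_j,z)\\
&+\sum_{j>J}y_j\big(\varphi(e_j,z)-\varphi(0,z)\big).
\end{split}
\end{equation*}
The points $0,e_1,\dots,e_J$ belong to $\cY$. For $j>J$, so does $\tau e_j$ for all $\tau\ge0$, and thus $\varphi(e_j,z)-\varphi(0,z)=\lim_{\tau\to\infty}\varphi(\tau e_j,z)/\tau\ge0$ on $\cZ$. Therefore $\varphi\in\cC$.

For the remaining items we first eliminate $d$. Suppose that $K\in\cK_\varepsilon(\cV)$ for some $\varepsilon\ge0$ and $\cV\supseteq\cV_T$. Taking $x=0$ in \eqref{gains} shows that $\sigma:=\sup_{d\in\cD}s^\top d$ belongs to $[0,1]$. Define
\begin{equation*}
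b:=1-\sigma,\qquad\psi(y,V):=b-s^\top VMGy.
\end{equation*}
Then
\begin{equation}
\label{psi nonneg}
\psi(y,V)\ge0\quad\text{for all }y\in(1+\varepsilon)\cY,\ V\in\cV.
\end{equation}
Since $\varphi=\psi+(\sigma-s^\top d)$ and $\sigma-s^\top d\in\cC$, it suffices to prove $\psi\in\cC$.

We also use the following observation. For an affine function $\chi$ and a linear function $\lambda$,
\begin{equation}
\label{average}
\chi\ge|\lambda|\text{ at }\bar y+\xi\text{ and }\bar y-\xi
\ \implies\ \chi(\bar y)\ge\lambda(\xi).
\end{equation}
To see this, average $\chi(\bar y+\xi)\ge\lambda(\bar y+\xi)$ and $\chi(\bar y-\xi)\ge-\lambda(\bar y-\xi)$.

The first lemma shows that enlarging the noise set leaves room for a symmetric family of perturbations, whatever the shapes of $\cD$ and $\cV_T$. Define
\begin{equation*}
\begin{split}
\omega&:=\sup\{s^\top e\colon e\in\cD-\cD\},\\
\Theta&:=\{\theta\in\real^{n+m}\colon|\theta^\top w(t)|\le\omega\text{ for all }t\}.
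\end{split}
\end{equation*}

\begin{lemma}
\label{lem:rank one}
Let $\varepsilon\ge0$, $\eta>0$ and $K\in\cK_\varepsilon(\cV_T^\eta)$. Then $\omega$ is finite and
\begin{equation}
\label{room}
\psi(y,V)\ge\eta\,|\theta^\top MGy|
\end{equation}
for all $y\in(1+\varepsilon)\cY$, $V\in\cV_T$ and $\theta\in\Theta$. Moreover, $M^\top\Theta$ is compact and $\im M\subseteq\im W$.
\end{lemma}

\begin{proof}
Let $V\in\cV_T$, $e\in\cD-\cD$ and $|\theta^\top w(t)|\le1$ for all $t$. The set $\cD-\cD$ is convex and symmetric, so it contains $-(\theta^\top w(t))e$. Hence $V+\eta e\theta^\top\in\cV_T^\eta$, and \eqref{psi nonneg} gives
\begin{equation}
\label{room0}
\psi(y,V)\ge\eta\,(s^\top e)\,\theta^\top MGy\quad\text{for all }y\in(1+\varepsilon)\cY.
\end{equation}
Choose $y\in\cY$ with $Gy\ne0$, and $\theta=\tau(Gy,0)$ with $\tau>0$ small. Then $\theta^\top MGy>0$, so \eqref{room0} bounds $s^\top e$ and $\omega$ is finite.

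Now let $\theta\in\Theta$. If $\omega>0$, apply \eqref{room0} to $\pm\theta/\omega$ and to some $e$ with $s^\top e=\omega$, which exists because $\cD-\cD$ is a polyhedron. If $\omega=0$, then $\theta^\top W=0$, so $V\pm\eta s\theta^\top/|s|^2\in\cV_T$ and \eqref{psi nonneg} applies. Both cases give \eqref{room}.

For a fixed $V\in\cV_T$, \eqref{room} gives $\eta|v^\top x|\le b-s^\top VMx$ for all $v\in M^\top\Theta$ and $x\in\cS$. Since $\cS$ is a neighborhood of the origin, the polyhedron $M^\top\Theta$ is bounded. As $\Theta$ contains the subspace $\ker W^\top$, $M^\top$ vanishes on that subspace, that is, $\im M\subseteq\im W$.
\end{proof}

The second lemma turns \eqref{room} into a bound on covariances.

\begin{lemma}
\label{lem:round}
Under the assumptions of Lemma~\ref{lem:rank one}, let $\bar y\in\cY$ and $r:=(1+\varepsilon)h-H\bar y$. Let $(\xi,\theta)$ be a centered Gaussian vector in $\real^q\times\real^{n+m}$ such that, for some $c_1,c_2>0$ and all $j$ and $t$,
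\begin{equation*}
\var(H_j\xi)\le c_1^2r_j^2,\qquad\var(\theta^\top w(t))\le c_2^2\omega^2.
\end{equation*}
Then, for all $V\in\cV_T$,
\begin{equation}
\label{round}
\eta\,\Ex[\theta^\top MG\xi]\le c_1c_2\sqrt{\ell_\cY\ell_T}\ \psi(\bar y,V).
\end{equation}
\end{lemma}

\begin{proof}
Note that $r\ge0$ and $\psi(\bar y,V)\ge0$. Put
\begin{equation*}
X:=\max_j|H_j\xi|/r_j,\qquad Y:=\max_t|\theta^\top w(t)|/\omega.
\end{equation*}
When a denominator is zero, the numerator is zero almost surely, and we read the ratio as $0$. For all $X'>X$ and $Y'>Y$, we have $\bar y\pm\xi/X'\in(1+\varepsilon)\cY$ and $\theta/Y'\in\Theta$. By \eqref{room} and \eqref{average}, and letting $X'\to X$ and $Y'\to Y$,
\begin{equation*}
\eta\,\theta^\top MG\xi\le XY\,\psi(\bar y,V)\quad\text{almost surely}.
\end{equation*}
Fact~\ref{fact:gauss} gives $\Ex X^2\le c_1^2(2+2\ln n_h)$ and $\Ex Y^2\le c_2^2\ell_T$. The Cauchy--Schwarz inequality then proves \eqref{round} with $\ell_\cY=2+2\ln n_h$.

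For a box description, define instead
\begin{equation*}
\xi_k':=\sqrt{\var(\xi_k)}\,\sign(\xi_k)/c_1,\qquad k\in\nat_q.
\end{equation*}
The rows of $H$ are $\pm e_k^\top$, so $|H_j\xi'|\le r_j$ for all $j$. As above, $\eta\,\theta^\top MG\xi'\le Y\psi(\bar y,V)$. Since $\Ex[\theta\mid\xi_k]$ is linear in $\xi_k$ and $\Ex|\xi_k|=\sqrt{2\var(\xi_k)/\pi}$, we have $\Ex[\theta\xi_k]=c_1\sqrt{\pi/2}\,\Ex[\theta\xi_k']$. Taking expectations and using $\Ex Y\le c_2\sqrt{\ell_T}$ proves \eqref{round} with $\ell_\cY=\pi/2$.
\end{proof}

The third lemma describes a failure of \eqref{lp}. Its bound on $H_jC$ is proportional to the slack of $\bar y$. This lets us round inside $\cY$ however close $\bar y$ is to the boundary, and is the reason why Theorem~\ref{thm:lp} needs no margin. Let
\begin{equation*}
\cQ_0:=\{M^\top(V-V')^\top s\colon V,V'\in\cV_T\}\subseteq\real^n.
\end{equation*}

\begin{lemma}
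\label{lem:dual}
Suppose that $\psi\notin\cC$. Let $\cQ\supseteq\cQ_0$ be compact, convex and symmetric, and let $\Gamma$ be given by Fact~\ref{fact:john} for $\cQ$. Then there are $\bar y\in\cY$, $\bar V\in\cV_T$ and $C\in\real^{q\times n}$ such that, with $\bar p:=h-H\bar y$,
\begin{subequations}
\begin{align}
&\tr(GC)>\psi(\bar y,\bar V),\label{dual1}\\
&C\Gamma^\dagger\Gamma=C,\qquad H_jC\Gamma^\dagger C^\top H_j^\top\le n\bar p_j^2\ \text{ for all }j.\label{dual2}
\end{align}
\end{subequations}
\end{lemma}

\begin{proof}
Consider the space of functions that are affine in $y$ and affine in $z$. Since $\cC$ is a closed convex cone in this space, some linear functional $L$ is nonnegative on $\cC$ and has $L[\psi]<0$. After adding a small positive multiple of the evaluation at a point of $\cY\times\cZ$ and rescaling, we may assume $L[1]=1$. We apply $L$ entrywise to vectors and matrices.

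All slacks belong to $\cC$, so $\bar y:=L[y]\in\cY$ and $\bar V:=L[V]\in\cV_T$. Put
\begin{equation*}
v(V):=M^\top(V-\bar V)^\top s,\qquad C:=L[(y-\bar y)v^\top].
\end{equation*}
From $\psi(y,V)=\psi(y,\bar V)-v(V)^\top Gy$ and $L[v]=0$ we get $L[\psi]=\psi(\bar y,\bar V)-\tr(GC)$. This proves \eqref{dual1}.

For $c\in\real^n$, let $\mu(c):=\max_{v'\in\cQ}c^\top v'$. Since $v(\cV_T)\subseteq\cQ=-\cQ$, the affine function $\mu(c)+c^\top v(V)$ is nonnegative on $\cZ$. Therefore
\begin{equation*}
0\le L\big[(h_j-H_jy)(\mu(c)+c^\top v)\big]=\bar p_j\mu(c)-H_jCc.
\end{equation*}
As $c$ is arbitrary, $(H_jC)^\top\in\bar p_j\cQ$. Fact~\ref{fact:john} now gives the inequality in \eqref{dual2}, and also $HC\Gamma^\dagger\Gamma=HC$. The equality in \eqref{dual2} follows because $H$ has full column rank.
\end{proof}

\emph{Item~\ref{it:n}.} Let $K\in\cK(\cV_T+n(\cV_T-\cV_T))$. By \eqref{psi nonneg},
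\begin{equation}
\label{room n}
\psi(y,V)\ge n|v^\top Gy|\quad\text{for all }y\in\cY,\ V\in\cV_T,\ v\in\cQ_0.
\end{equation}
Since $G\cY$ is a neighborhood of the origin, the symmetric polyhedron $\cQ_0$ is bounded. Suppose that $\psi\notin\cC$, and apply Lemma~\ref{lem:dual} with $\cQ=\cQ_0$ and $\Gamma=\sum_k\lambda_kv_kv_k^\top$. Let $\xi^k:=C\Gamma^\dagger v_k/n$. By \eqref{dual2}, $v_k^\top\Gamma^\dagger v_k\le n$ and the Cauchy--Schwarz inequality, $|H_j\xi^k|\le\bar p_j$ for all $j$. Thus $\bar y\pm\xi^k\in\cY$, and \eqref{room n} and \eqref{average} give $nv_k^\top G\xi^k\le\psi(\bar y,\bar V)$. It follows that
\begin{equation*}
\tr(GC)=\tr(GC\Gamma^\dagger\Gamma)=\sum_k\lambda_k\,nv_k^\top G\xi^k\le\psi(\bar y,\bar V),
\end{equation*}
which contradicts \eqref{dual1}.

\emph{Item~\ref{it:sqrt}.} For $V,V'\in\cV_T$ we have $(V-V')w(t)\in\cD-\cD$ for all $t$. Consequently,
\begin{equation*}
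\cV_T+n(\cV_T-\cV_T)\subseteq\cV_T^n,\qquad\cQ_0\subseteq M^\top\Theta.
\end{equation*}
The first inclusion and item~\ref{it:n} settle the case $\eta=n$.

Let now $\eta=\sqrt{n\ell_\cY\ell_T}$ and $K\in\cK(\cV_T^\eta)$, and suppose that $\psi\notin\cC$. By Lemma~\ref{lem:rank one}, we can apply Lemma~\ref{lem:dual} with $\cQ=M^\top\Theta$ and $\Gamma=\sum_k\lambda_kv_kv_k^\top$. Write $v_k=M^\top\theta^k$ with $\theta^k\in\Theta$. For independent standard Gaussian variables $g_k$, define
\begin{equation*}
\theta:=\sum_k\sqrt{\lambda_k}\,g_k\theta^k,\qquad\xi:=C\Gamma^\dagger M^\top\theta.
\end{equation*}
Then $\var(\theta^\top w(t))\le\omega^2$, and $M^\top\theta$ has covariance $\Gamma$. By \eqref{dual2},
\begin{equation*}
\var(H_j\xi)\le n\bar p_j^2,\qquad\Ex[\theta^\top MG\xi]=\tr(GC).
\end{equation*}
Lemma~\ref{lem:round} with $\varepsilon=0$, $c_1=\sqrt n$ and $c_2=1$ yields $\tr(GC)\le\psi(\bar y,\bar V)$. This contradicts \eqref{dual1} and completes the proof of Theorem~\ref{thm:lp}.

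\subsection{Proof of Theorem~\ref{thm:lower}}
\label{sec:proof lower}

For $Z\in\real^{n\times n}$, let
\begin{equation*}
\|Z\|:=\max\{\zeta^\top Zx\colon\zeta,x\in\{\pm1\}^n\},
\end{equation*}
and let $\mathcal{B}$ be the unit ball of this norm. We first show that small linear formulations approximate $\mathcal{B}$ poorly, and then find $\mathcal{B}$ in a set of valid gains. We begin with two standard estimates, known as level-1 and level-2 inequalities \cite{odonnell}.

\begin{lemma}
\label{lem:level}
Let $\gamma\ge1$.
\begin{enumerate}[leftmargin=14pt]
\item If a random $Z\in\{\pm1\}^{n\times n}$ has density at most $\gamma$ with respect to the uniform law, then $|\Ex Z|\le\sqrt{2\ln\gamma}$.
\item If a random $(\zeta,x)\in\{\pm1\}^{2n}$ has density at most $\gamma$ with respect to the uniform law, then $|\Ex[\zeta x^\top]|\le2\ln(2\gamma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
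Write $\Ex_0$ for expectation under the uniform law. With $U:=\Ex Z$, Jensen's inequality and $\cosh\tau\le e^{\tau^2/2}$ give
\begin{equation*}
e^{|U|^2}\le\Ex e^{\langle U,Z\rangle}\le\gamma\,\Ex_0e^{\langle U,Z\rangle}\le\gamma e^{|U|^2/2},
\end{equation*}
which proves the first claim.

For the second, write $\Ex[\zeta x^\top]=\nu U$ with $\nu\ge0$ and $|U|=1$. Jensen's inequality gives $e^{\nu/2}\le\gamma\,\Ex_0e^{\zeta^\top Ux/2}$. By $\cosh\tau\le e^{\tau^2/2}$, the last expectation does not decrease when first $\zeta$ and then $x$ are replaced by independent standard Gaussian vectors. It then equals $\prod_k(1-\varsigma_k^2/4)^{-1/2}$, where $\varsigma_k$ are the singular values of $U$. Since $\sum_k\varsigma_k^2=1$, this product is at most $(3/4)^{-1/2}<2$.
\end{proof}

\begin{lemma}
\label{lem:ball}
Let $n\ge2$ and $\rho>0$. If $\mathcal{B}'$ has a linear formulation of size $N$ and $\rho^{-1}\mathcal{B}\subseteq\mathcal{B}'\subseteq\mathcal{B}$, then
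\begin{equation*}
\rho\ge\frac{\sqrt n}{4\sqrt2\,(\ln(4N+4))^{3/2}}.
\end{equation*}
\end{lemma}

\begin{proof}
Let $\Omega:=\{Z\in\{\pm1\}^{n\times n}\colon\|Z\|\le2n^{3/2}\}$. By Hoeffding's inequality and a union bound over $(\zeta,x)$, a uniform sign matrix lies outside $\Omega$ with probability at most $4^ne^{-2n}<1/2$. Put $\tau:=1/(2\rho n^{3/2})$, so that $\tau Z\in\mathcal{B}'$ for all $Z\in\Omega$.

Consider the polyhedron that projects onto $\mathcal{B}'$. For each $Z\in\Omega$, choose a point of it above $\tau Z$, and let $\alpha_1(Z),\dots,\alpha_N(Z)\ge0$ be the slacks of the $N$ inequalities at that point. Set $\alpha_0:=1$. For sign vectors $\zeta$ and $x$, the affine function $Z'\mapsto1-\zeta^\top Z'x$ is nonnegative on $\mathcal{B}'$, hence on the polyhedron. The slacks of equalities vanish there, so Fact~\ref{fact:farkas} provides numbers $\beta_l(\zeta,x)\ge0$ with
\begin{equation}
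\label{factor}
1-\tau\zeta^\top Zx=\sum_{l=0}^N\alpha_l(Z)\beta_l(\zeta,x)\quad\text{for all }Z\in\Omega.
\end{equation}

Let $Z$ be uniform on $\Omega$, and let $(\zeta,x)$ be uniform and independent of $Z$. Put $\pi_l:=\Ex\alpha_l\,\Ex\beta_l$, and discard the terms with $\pi_l=0$, which vanish identically. Averaging \eqref{factor} gives $\sum_l\pi_l=1$. Since $\tau Z\in\mathcal{B}$, the left side of \eqref{factor} is at most $2$. Hence
\begin{equation*}
\frac{\max\alpha_l}{\Ex\alpha_l}\cdot\frac{\max\beta_l}{\Ex\beta_l}\le\frac2{\pi_l}.
\end{equation*}
Both factors are at least $1$, so each is at most $2/\pi_l$.

The law of $Z$ reweighted by $\alpha_l/\Ex\alpha_l$ thus has density at most $4/\pi_l$ with respect to the uniform law on all sign matrices. The law of $(\zeta,x)$ reweighted by $\beta_l/\Ex\beta_l$ has density at most $2/\pi_l$. By Lemma~\ref{lem:level}, the matrices $U_l:=\Ex[\alpha_lZ]/\Ex\alpha_l$ and $U_l':=\Ex[\beta_l\zeta x^\top]/\Ex\beta_l$ satisfy
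\begin{equation*}
|U_l|\,|U_l'|\le2\sqrt2\,\big(\ln(4/\pi_l)\big)^{3/2}.
\end{equation*}

Now multiply \eqref{factor} by $\zeta^\top Zx$ and take expectations. Since $\Ex[\zeta^\top Zx]=0$ and $\Ex[(\zeta^\top Zx)^2]=n^2$,
\begin{equation*}
\begin{split}
\frac{\sqrt n}{2\rho}=\tau n^2&=-\sum_l\pi_l\langle U_l,U_l'\rangle\\
&\le2\sqrt2\sum_l\pi_l\big(\ln(4/\pi_l)\big)^{3/2}\\
&\le2\sqrt2\,\big(\ln(4N+4)\big)^{3/2}.
\end{split}
\end{equation*}
The last step is Jensen's inequality for the function $(\ln(\cdot))^{3/2}$, which is concave on $[4,\infty)$.
\end{proof}

We now build the instance. Let $A=0$, $B=\bmat{I&0}$, $x(0)=0$ and $R:=4n^2$, and let all disturbance samples be zero. For $j=1,\dots,n$, apply the three inputs $(Re_j,0)$, $(0,0)$ and $(0,e_j)$ in succession. The corresponding vectors $w(t)$ are
\begin{equation*}
(0,Re_j,0),\qquad(Re_j,0,0),\qquad(0,0,e_j),
\end{equation*}
so $W$ has full row rank. With $\kappa:=1+2\eta$, the set $\cV_T^\eta$ consists of the matrices $\bmat{\hat A&\hat B_1&\hat B_2}$ such that the entries of $\hat A$ and $\hat B_1-I$ have modulus at most $\kappa/(2R)$, and those of $\hat B_2$ have modulus at most $\kappa/2$.

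For $K=\smat{0\\Z}$, the closed-loop matrix is $\hat A+\hat B_2Z$. The largest value of an entry of $\pm(\hat A+\hat B_2Z)x$ over $x\in\cS$ and these matrices is $\frac\kappa2(n/R+\|Z\|)$. Therefore
\begin{equation}
\label{section}
\smat{0\\Z}\in\cK_\varepsilon(\cV_T^\eta)\iff(1+\varepsilon)\kappa\,(n/R+\|Z\|)\le1.
\end{equation}
If $\kappa>n$, \eqref{lower} is immediate. Otherwise $2\kappa n/R\le1/2$. By \eqref{sandwich} and \eqref{section}, used with $\varepsilon=1$ and then with $\varepsilon=\eta=0$, the set $\mathcal{B}':=\{Z\colon\smat{0\\Z}\in\cK'\}$ satisfies
\begin{equation*}
(4\kappa)^{-1}\mathcal{B}\subseteq\mathcal{B}'\subseteq\mathcal{B}.
\end{equation*}
It has a linear formulation of size $N$, since only equalities were added. Lemma~\ref{lem:ball} with $\rho=4\kappa$ and $16\sqrt2<23$ give \eqref{lower}.

\subsection{Proof of Theorem~\ref{thm:sdp}}
\label{sec:proof sdp}

We keep the notation of Section~\ref{sec:proof lp}. Let $\cC^+$ be the convex cone generated by $\cC$, the squares of affine functions of $(y,z)$, the products of two slacks of $\cY$, and the products of two slacks from one block of \eqref{F}. The $i$-th condition in \eqref{sdp} is solvable if and only if $\varphi\in\cC^+$. Since $\cC\subseteq\cC^+$ and all elements of $\cC^+$ are nonnegative on $\cY\times\cZ$, the first claim holds.

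Let $K\in\cK_\varepsilon(\cV_T^\eta)$ with $\eta>\eta_0$. As before, it suffices to show $\psi\in\cC^+$.

\emph{Step 1: the case $b=0$.} Here $s^\top VMx\le0$ for all $x\in\cS$ and $V\in\cV_T$, so $s^\top VM=0$ on $\cV_T$. Then $\psi=-\sum_k(s^\top VM)_k(Gy)_k$, where both $(s^\top VM)_k$ and its negative are nonnegative on $\cZ$. Since $H$ has full column rank, $(Gy)_k$ is a linear combination of $1$ and the slacks of $\cY$. Hence $\psi\in\cC$. From now on, $b>0$.

\emph{Step 2: quadratic bounds in $\cC^+$.} Let $p_j:=h_j-H_jy$. From $-\cY\subseteq a\cY$ we get $0\le p_j\le(1+a)h_j$ on $\cY$. By Fact~\ref{fact:farkas},
\begin{equation}
\label{quad y}
p_j\big((1+a)h_j-p_j\big)\in\cC^+.
\end{equation}
By Lemma~\ref{lem:rank one}, $\omega$ is finite, so $\sigma-s^\top d$ and $s^\top d-\sigma+\omega$ are nonnegative on $\cD$. Express them through Fact~\ref{fact:farkas} and substitute $x(t+1)-Vw(t)$ for $d$. They become nonnegative combinations of $1$ and the slacks of one block. Their product gives
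\begin{equation}
\label{quad V}
\omega^2/4-\varrho_t^2\in\cC^+,
\end{equation}
where $\varrho_t:=s^\top(x(t+1)-Vw(t))-\sigma+\omega/2$.

\emph{Step 3: separation.} Let $\mathcal{F}$ consist of the functions $1$, $\varrho_t$ and $p_j-(1+a)h_j/2$, for all $t$ and $j$. Let $\mathcal{P}$ be the span of the products of two elements of $\mathcal{F}$. By \eqref{quad y} and \eqref{quad V}, there is $c>0$ such that $c-\chi^2\in\cC^+$ for all $\chi\in\mathcal{F}$. For $\chi,\chi'\in\mathcal{F}$,
\begin{equation*}
2(c\pm\chi\chi')=(c-\chi^2)+(c-\chi'^2)+(\chi\pm\chi')^2\in\cC^+.
\end{equation*}
Thus $1$ is an interior point of $\cC^+\cap\mathcal{P}$ in $\mathcal{P}$.

Let $\Pi$ be the orthogonal projector onto $\im W$ and $\vartheta:=\Pi V^\top s$. The entries of $y$ and $\vartheta$ lie in the span of $\mathcal{F}$. Since $\Pi M=M$ by Lemma~\ref{lem:rank one}, we have $\psi=b-\vartheta^\top MGy\in\mathcal{P}$.

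Suppose that $\psi\notin\cC^+$. Then some nonzero linear functional $L$ on $\mathcal{P}$ is nonnegative on $\cC^+\cap\mathcal{P}$ and has $L[\psi]\le0$. It is positive at the interior point $1$, and we normalize it so that $L[1]=1$.

\emph{Step 4: rounding.} Put $\bar y:=L[y]$, $\bar\vartheta:=L[\vartheta]$ and $\bar p_j:=L[p_j]\ge0$, so that $\bar y\in\cY$. Since $L$ is nonnegative on squares, the matrix
\begin{equation*}
L\big[(y-\bar y,\vartheta-\bar\vartheta)(y-\bar y,\vartheta-\bar\vartheta)^\top\big]
\end{equation*}
is positive semidefinite. Let $(\xi,\theta)$ be a centered Gaussian vector with this covariance. The function $\vartheta^\top w(t)+\varrho_t$ is constant, so \eqref{quad V} gives
\begin{equation*}
\var(\theta^\top w(t))=L[\varrho_t^2]-L[\varrho_t]^2\le\omega^2/4.
\end{equation*}
By \eqref{quad y} and $4\varepsilon h_j\bar p_j\le(\bar p_j+\varepsilon h_j)^2$,
\begin{equation*}
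\var(H_j\xi)\le L[p_j^2]\le(1+a)h_j\bar p_j\le\frac{1+a}{4\varepsilon}(\bar p_j+\varepsilon h_j)^2.
\end{equation*}
Hence Lemma~\ref{lem:round} applies with $c_1^2=(1+a)/(4\varepsilon)$ and $c_2=1/2$. With $\psi_*:=\inf_{V\in\cV_T}\psi(\bar y,V)$, it gives
\begin{equation*}
\Ex[\theta^\top MG\xi]\le(\eta_0/\eta)\,\psi_*.
\end{equation*}

For $V\in\cV_T$, \eqref{psi nonneg} yields
\begin{equation*}
(1+\varepsilon)\psi(\bar y,V)=\varepsilon b+\psi((1+\varepsilon)\bar y,V)\ge\varepsilon b,
\end{equation*}
so $\psi_*>0$. The affine function $\psi(\bar y,\cdot)-\psi_*$ belongs to $\cC\cap\mathcal{P}$, so $L[\psi(\bar y,\cdot)]\ge\psi_*$. Altogether,
\begin{equation*}
L[\psi]=L[\psi(\bar y,\cdot)]-\Ex[\theta^\top MG\xi]\ge(1-\eta_0/\eta)\psi_*>0.
\end{equation*}
This contradicts $L[\psi]\le0$ and proves Theorem~\ref{thm:sdp}.

\section{Example}
\label{sec:example}

We compute in closed form how strong an experiment each program needs in order to be feasible. Let $n=m=4^k$, $\cS=[-1,1]^n$ with its box description, $\cD=[-\frac12,\frac12]^n$, $A=0$ and $B=I$. Let $\Xi$ be the $k$-th Kronecker power of the $4\times4$ matrix $\one\one^\top-2I$. It is symmetric, has entries $\pm1$, and satisfies $\Xi^2=nI$ and $\Xi\one=\sqrt n\,\one$.

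Starting from $x(0)=0$ and with zero disturbance samples, apply the inputs $R\Xi e_1,0,\dots,R\Xi e_n,0$, where $R>0$ is the amplitude. Then $\bmat{\hat A&\hat B}\in\cV_T$ if and only if all entries of $2R\hat A\Xi$ and $2R(\hat B-I)\Xi$ lie in $[-1,1]$. Let $\beta^\top$ be the first row of $2R\hat A\Xi$. For $K=0$, the function $\psi$ of the constraint $x_1\le1$ is
\begin{equation*}
\psi=\frac{Rn-\beta^\top\Xi x}{2Rn},
\end{equation*}
and the other constraints have the same form.

\emph{No gain is valid if $R<\sqrt n$.} Take $x=\one$, $\hat B=I$, and $(\beta,d_1)=\pm(\one,\frac12)$. The two resulting values of $x_1^+$ differ by $1+\sqrt n/R>2$.

\emph{Program \eqref{sdp} is feasible if $R\ge\sqrt n$.} This follows, with $K=0$, from the identity
\begin{equation*}
\begin{split}
\frac2{\sqrt n}\big(n^{3/2}-\beta^\top\Xi x\big)={}&\big|\beta-\Xi x/\sqrt n\big|^2\\
&+\sum_j(1-\beta_j^2)+\sum_j(1-x_j^2).
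\end{split}
\end{equation*}

\emph{Program \eqref{lp} is feasible if and only if $R\ge n$.} Sufficiency follows, with $K=0$, from
\begin{equation*}
n^2-\beta^\top\Xi x=\frac12\sum_{j,l}\sum_{\tau=\pm1}(1+\tau\beta_j)(1-\tau\Xi_{jl}x_l).
\end{equation*}
For necessity, take any $K$, and restrict $z$ to $d=e_1/2$, $\hat B=I$ and $\hat A$ zero outside its first row. Define $L[1]=1$, $L[x]=L[\beta]=0$ and $L[\beta x^\top]=\Xi$. This functional is nonnegative on $1$, on $1\pm\beta_j$, on $1\pm x_l$ and on all products $(1\pm\beta_j)(1\pm x_l)$, hence on the restriction of $\cC$. Its value on $\varphi$ is $(1-n/R)/2$, which is negative for $R<n$.

Thus \eqref{sdp} is feasible for exactly the same amplitudes as \eqref{bdt}, whereas \eqref{lp} needs an amplitude $\sqrt n$ times larger. For $n=64$, \eqref{bdt} has about $3.9\cdot10^{25}$ multipliers and \eqref{lp} has about $2.7\cdot10^8$.

\section{Conclusion}

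The vertices in the data-based condition of \cite{bdt} can be avoided at a price that is paid only in the noise level of the data. For linear formulations of polynomial size, the worst-case price is $\sqrt n$ up to logarithms, and one explicit program attains it for bounded and unbounded polyhedra alike. For bounded symmetric polyhedra and a fixed contraction margin, a semidefinite program lowers it to a logarithmic factor.

We have not closed the logarithmic gap between Theorems~\ref{thm:lp} and~\ref{thm:lower}, and we make no optimality claim for \eqref{eta0}. Data with measurement errors, for which the consistency set need not be convex, are also outside our results.

\appendix

\begin{proof}[Proof of Fact~\ref{fact:john}]
The case $\cQ=\{0\}$ is trivial. Otherwise, work in the span of $\cQ$, of dimension $n'\le n$. The convex hull of $\{vv^\top\colon v\in\cQ\}$ is compact and contains a positive definite matrix. Let $\Gamma$ maximize $\ln\det$ over it. For $v\in\cQ$, the derivative of $\ln\det$ at $\Gamma$ in the direction $vv^\top-\Gamma$ is $v^\top\Gamma^{-1}v-n'$, and it cannot be positive.
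\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:gauss}]
For $\tau\ge0$, each event $g_j^2>\tau$ has probability at most $e^{-\tau/2}$. Hence
\begin{equation*}
\Ex\max_jg_j^2\le\int_0^\infty\min\{1,ke^{-\tau/2}\}\,\mathrm{d}\tau=2\ln k+2.\qedhere
\end{equation*}
\end{proof}

\end{document}
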